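\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Cluster Recovery in Personalized Federated Learning\\ via Random Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the cluster recovery theorem of Armacki, Bajovic, Jakovetic and Kar for personalized federated learning with a sum-of-norms penalty. The standard proof extracts multipliers from a reduced problem, extends them to a dual certificate for the full problem, and verifies the certificate. We instead let every cluster copy the model of a random member. The expected change of the objective is an exact sum over pairs of users in the same cluster, and the theorem follows from the definitions of gradient and convexity. No subgradients, multipliers or duality results are used. The argument also shows that all solutions are clustered when the recovery condition is strict, and that convexity can be dropped when the heterogeneity bounds hold uniformly.
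\end{abstract}

\section{Introduction}

In federated learning (FL), $N$ users train models together while keeping their data local. When the data differ from user to user, one shared model may fit many users poorly, while models trained separately may overfit. \emph{Personalized} FL seeks a compromise. If $f_i:\R^d\to\R$ is the cost of user $i$ and $x_i$ is its model, one such compromise is to minimize, over $x=(x_1,\ldots,x_N)\in\R^{Nd}$,
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^N f_i(x_i)+\lambda\sum_{i<j}\|x_i-x_j\|,
\end{equation}
where $\lambda>0$. Up to scaling, this is the formulation of Armacki, Bajovic, Jakovetic and Kar~\cite{ABJK}. It is also the network lasso~\cite{Hallac} on a complete graph, and for $f_i(u)=\frac12\|u-a_i\|^2$ it is convex clustering.

The main theorem of~\cite{ABJK} concerns a partition of the users into clusters. Suppose we minimize $F$ under the constraint that each cluster shares one model. The theorem says that, if the gradients within each cluster are close enough at this constrained solution, then it also minimizes $F$ without the constraint. A companion theorem ensures that different clusters receive different models.

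This paper makes three contributions. First, we prove the main theorem~\cite[Theorem~1]{ABJK}, with the same threshold and including the case of equality, from a single averaging identity. The idea is that copying a random member's model removes the penalty within clusters and, on average, leaves the penalty between clusters exactly as it was. The interaction between clusters therefore never has to be analyzed.

Second, we prove the companion theorem~\cite[Theorem~2]{ABJK} in a few lines, so that the whole recovery guarantee is obtained without subdifferential calculus or Lipschitz continuity of the gradients.

Third, we show that the explicit range of $\lambda$ in~\cite[Theorem~3]{ABJK} gives recovery by a global minimizer even for nonconvex costs, where first order certificates do not establish optimality.

Regarding earlier work, the proof in~\cite{ABJK} adapts the dual certificate that Panahi et al.~\cite{Panahi} used for quadratic costs. Certificates of this kind also underlie the weighted results of Sun, Toh and Yuan~\cite{Sun} and of Yagishita and Gotoh~\cite{YG}, and the description of clusters by Chiquet et al.~\cite{Chiquet}, developed further in~\cite{JVZ,DM}. More recently, Shahriari-Mehr et al.~\cite{SM} treated nonsmooth convex costs, with a condition on subgradients that satisfy the optimality conditions of the reduced problem. We do not consider weights or nonsmooth costs.

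The closest primal argument we know is that of Ma and Huang~\cite{MH} for least squares with concave fusion penalties, used for FL in~\cite{Yu}. It compares a point with its vector of cluster means and arranges a Taylor expansion into pairs, in a regime where the penalty between clusters is locally constant. Our grouping into pairs is the same device, and it is the primal counterpart of the certificate in~\cite{Panahi,ABJK}. What we add is the random representative, which makes the comparison an identity valid for arbitrary costs. Copying one vertex onto others is familiar from Zykov's symmetrization~\cite{Zykov}, and deducing the structure of minimizers from a map that does not increase the objective is the method of improving mappings in discrete optimization, e.g.,~\cite{Shekhovtsov}. None of these results is invoked in our proofs.

\textbf{Paper organization}. Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:guarantees} contains the two recovery theorems and their proofs, and Section~\ref{sec:conclusion} sums up. Appendix~\ref{app:scaling} relates our scaling to that of~\cite{ABJK}, and Appendix~\ref{app:nonconvex} treats nonconvex costs.

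\textbf{Notation}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $[N]$ for $\{1,\ldots,N\}$. The expectation $\E$ is always an average over a finite set.

\section{Problem formulation}\label{sec:problem}

Outside Appendix~\ref{app:nonconvex}, the costs are subject to the following standing assumption.

\begin{assumption}\label{as:convex}
Every $f_i:\R^d\to\R$ is convex and differentiable.
\end{assumption}

In~\cite{ABJK} the costs are also coercive and have Lipschitz gradients. Coercivity guarantees that minimizers exist. Our statements concern a given minimizer, and need neither property.

Fix a partition of $[N]$ into nonempty clusters $C_1,\ldots,C_K$, and put $n_k=|C_k|$ and $g_k=\frac1{n_k}\sum_{i\in C_k}f_i$. Call a point of $\R^{Nd}$ \emph{clustered} if, for each $k$, it gives all users in $C_k$ the same model $w_k$. At such a point, $F$ equals
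\begin{equation}\label{eq:G}
G(w_1,\ldots,w_K)=\sum_{k=1}^K n_kg_k(w_k)+\lambda\sum_{k<l}n_kn_l\|w_k-w_l\|.
\end{equation}
Let $(w_1^\star,\ldots,w_K^\star)$ be any minimizer of $G$, and set $x_i^\star=w_k^\star$ for $i\in C_k$. By this definition,
\begin{equation}\label{eq:best}
F(x^\star)\le F(y)\quad\text{for every clustered } y.
\end{equation}
The partition is \emph{recovered} if $x^\star$ minimizes $F$ over all of $\R^{Nd}$ and the $w_k^\star$ are distinct.

\begin{remark}
The scaling in \eqref{eq:F} is the one for which the optimality conditions and thresholds of~\cite{ABJK} are derived. The objective displayed there has different constant factors. Theorem~\ref{thm:main} below implies the main theorem for that objective as well; see Appendix~\ref{app:scaling}.
\end{remark}

\section{Theoretical guarantees for cluster recovery}\label{sec:guarantees}

The main result is the following.

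\begin{theorem}[{\cite[Theorem~1]{ABJK}}]\label{thm:main}
If
\begin{equation}\label{eq:lower}
\lambda\ge\max_{k\in[K]}\ \max_{i,j\in C_k}\frac{\|\nabla f_i(w_k^\star)-\nabla f_j(w_k^\star)\|}{n_k},
\end{equation}
then $x^\star$ minimizes $F$ over $\R^{Nd}$.
\end{theorem}

\begin{proof}
Let $x\in\R^{Nd}$. In each cluster, independently, pick a member uniformly at random, and give that member's model to the whole cluster. Call the resulting clustered point $y$. In passing from $x$ to $y$:
\begin{itemize}
\item the penalty within each cluster disappears;
\item the penalty between two clusters $C_k$ and $C_l$ is unchanged in expectation, because its $n_kn_l$ terms are all replaced by one of them, chosen uniformly;
\item the cost of user $i\in C_k$ changes in expectation by $\frac1{n_k}\sum_{j\in C_k}\big(f_i(x_j)-f_i(x_i)\big)$.
\end{itemize}
Add these changes, grouping the term $(i,j)$ with the term $(j,i)$ and writing $h_{ij}=f_i-f_j$. With \eqref{eq:best}, this gives
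\begin{equation}\label{eq:identity}
F(x^\star)-F(x)\le\E F(y)-F(x)
=\sum_{k=1}^K\sum_{\substack{i,j\in C_k\\ i<j}}
\left[\frac{h_{ij}(x_j)-h_{ij}(x_i)}{n_k}-\lambda\|x_j-x_i\|\right].
\end{equation}

Now fix any $v\in\R^{Nd}$ and take $x=x^\star+tv$ with $0<t\le1$, so that $x_i=w_k^\star+tv_i$ for $i\in C_k$. Since $F$ is convex, the left side of \eqref{eq:identity} is at least $t\big(F(x^\star)-F(x^\star+v)\big)$. Divide by $t$ and let $t\downarrow0$:
\begin{equation}\label{eq:limit}
F(x^\star)-F(x^\star+v)
\le\sum_{k=1}^K\sum_{\substack{i,j\in C_k\\ i<j}}
\left[\frac{\langle\nabla h_{ij}(w_k^\star),v_j-v_i\rangle}{n_k}-\lambda\|v_j-v_i\|\right].
\end{equation}
By \eqref{eq:lower} and the Cauchy--Schwarz inequality, no bracket is positive. Hence $F(x^\star)\le F(x^\star+v)$.
\end{proof}

\begin{remark}
For comparison, the certificate proof has four steps. It applies the sum and chain rules for subdifferentials, with the formula for the subdifferential of the norm, to both $G$ and $F$. It extracts antisymmetric multipliers $r_{kl}$ from the optimality of $w^\star$; these have no explicit formula when some $w_k^\star$ coincide, which the theorem allows. It proposes multipliers $s_{ij}$ for all pairs of users, by one rule within clusters and another between them. Finally, it checks that the $s_{ij}$ are antisymmetric, are subgradients, and solve the $N$ stationarity equations, a check that~\cite{ABJK} leaves to the reader. The proof above needs none of these steps. It uses the optimality of $w^\star$ only through the comparison of values \eqref{eq:best}, and it has no case distinction.
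\end{remark}

\begin{remark}
If \eqref{eq:lower} is strict, each bracket in \eqref{eq:limit} with $v_i\ne v_j$ is negative. Then \emph{every} minimizer of $F$ is clustered. In~\cite[Remark~1]{ABJK}, this conclusion is obtained by assuming strictly convex costs instead.
\end{remark}

For recovery, it remains to keep different clusters apart. Here $K\ge2$.

\begin{theorem}[{cf.~\cite[Theorem~2]{ABJK}}]\label{thm:distinct}
If
\begin{equation}\label{eq:upper}
\lambda<\frac{\min_{k\ne l}\|\nabla g_k(w_k^\star)-\nabla g_l(w_k^\star)\|}{2\max_{k\in[K]}(N-n_k)},
\end{equation}
then $w_1^\star,\ldots,w_K^\star$ are distinct.
\end{theorem}

The proof rests on a gradient bound that \cite{Sun,YG,ABJK} read off from the multipliers. We obtain it by moving one cluster.

\begin{proof}
Fix $k$, let $u=\nabla g_k(w_k^\star)$, and replace $w_k^\star$ by $w_k^\star-tu$ with $t>0$. This cannot decrease $G$. By the triangle inequality, the penalty grows by at most $\lambda n_k(N-n_k)t\|u\|$, so
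\[
0\le-n_kt\|u\|^2+o(t)+\lambda n_k(N-n_k)t\|u\|.
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\|\nabla g_k(w_k^\star)\|\le\lambda(N-n_k)$ for every $k$. If $w_k^\star=w_l^\star$ for some $k\ne l$, it follows that
\[
\|\nabla g_k(w_k^\star)-\nabla g_l(w_k^\star)\|\le\lambda(N-n_k)+\lambda(N-n_l),
\]
which contradicts \eqref{eq:upper}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The cluster recovery theorem for sum-of-norms personalized FL follows from comparing a point with the clustered points obtained by copying its own models. On average the penalty between clusters cancels, and one term remains for each pair of users in a cluster. The recovery condition makes each such term nonpositive to first order, and convexity turns this local statement into a global one.

\appendices

\section{Scaling of the penalty parameter}\label{app:scaling}

Write $\lambda_0$ for the parameter in~\cite{ABJK}. The objective displayed there is
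\[
\frac1N\sum_{i=1}^Nf_i(x_i)+\lambda_0\sum_{j\ne i}\|x_i-x_j\|.
\]
This is $F/N$ with $\lambda=2N\lambda_0$, or with $\lambda=N\lambda_0$ if each pair is counted once. The reduced objective there is $G/N$ with the same $\lambda$, so the minimizers are the same as ours. In both readings $\lambda\ge\lambda_0$. Thus, if $\lambda_0$ is at least the right side of \eqref{eq:lower}, so is $\lambda$, and Theorem~\ref{thm:main} implies \cite[Theorem~1]{ABJK} exactly as printed.

The upper bound \eqref{eq:upper}, on the other hand, must be imposed on $\lambda$, in agreement with the optimality conditions used in~\cite{ABJK}. Imposing it on $\lambda_0$ is not enough. Take $N=K=2$, $d=1$, $f_1(u)=\frac12(u-1)^2$ and $f_2(u)=\frac12(u+1)^2$. The right side of \eqref{eq:upper} is $1$, and
\[
F(x)=1+\tfrac12(x_1^2+x_2^2)-(x_1-x_2)+\lambda|x_1-x_2|
\]
has the unique minimizer $x_1=x_2=0$ whenever $\lambda\ge1$. So $\lambda_0=\frac12$ merges the two clusters in either reading. The example also shows that the constant in \eqref{eq:upper} cannot be improved.

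\section{Further insights for nonconvex costs}\label{app:nonconvex}

Relation \eqref{eq:identity} holds for arbitrary real-valued costs, and the proof of Theorem~\ref{thm:distinct} uses only differentiability. Convexity can therefore be dropped under the uniform heterogeneity bounds of~\cite[Assumption~3]{ABJK}, which we restate.

\begin{assumption}\label{as:uniform}
There are constants $\epsilon_k,\delta_{kl}>0$ such that, for every $u\in\R^d$, the quantity $\|\nabla f_i(u)-\nabla f_j(u)\|$ is at most $\epsilon_k$ when $i,j\in C_k$, and at least $\delta_{kl}$ when $i\in C_k$, $j\in C_l$ and $k\ne l$.
\end{assumption}

\begin{theorem}\label{thm:nonconvex}
Let $K\ge2$, and let the $f_i$ be differentiable, possibly nonconvex, and satisfy Assumption~\ref{as:uniform}. Suppose that
\begin{equation}\label{eq:range}
\max_{k\in[K]}\frac{\epsilon_k}{n_k}\le\lambda\le
\frac{\min_{k\ne l}(\delta_{kl}-\epsilon_k-\epsilon_l)}{2\max_{k\in[K]}(N-n_k)}.
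\end{equation}
Then, for every global minimizer $w^\star$ of $G$, conditions \eqref{eq:lower} and \eqref{eq:upper} hold, $x^\star$ is a global minimizer of $F$, and the $w_k^\star$ are distinct.
\end{theorem}

\begin{remark}
For convex, coercive costs with Lipschitz gradients, this is~\cite[Theorem~3]{ABJK}. The verification of \eqref{eq:upper} below is the one given there.
\end{remark}

\begin{proof}
Condition \eqref{eq:lower} is immediate. For $i,j\in C_k$ and any $x$, the mean value theorem gives
\[
h_{ij}(x_j)-h_{ij}(x_i)\le\epsilon_k\|x_j-x_i\|\le\lambda n_k\|x_j-x_i\|.
\]
So no bracket in \eqref{eq:identity} is positive, and $F(x^\star)\le F(x)$.

Next, for $i\in C_k$ and any $u$, averaging over $C_k$ gives $\|\nabla g_k(u)-\nabla f_i(u)\|\le(1-1/n_k)\epsilon_k<\epsilon_k$. By the triangle inequality, $\|\nabla g_k(u)-\nabla g_l(u)\|>\delta_{kl}-\epsilon_k-\epsilon_l$ for $k\ne l$. Hence \eqref{eq:range} implies \eqref{eq:upper}, and the proof of Theorem~\ref{thm:distinct} shows that the $w_k^\star$ are distinct.
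\end{proof}

\begin{thebibliography}{13}

\bibitem{ABJK}
A.~Armacki, D.~Bajovic, D.~Jakovetic, and S.~Kar, ``Personalized federated learning via convex clustering,'' arXiv:2202.00718, 2022.

\bibitem{Hallac}
D.~Hallac, J.~Leskovec, and S.~Boyd, ``Network lasso: Clustering and optimization in large graphs,'' in \emph{Proc. ACM SIGKDD}, 2015.

\bibitem{Panahi}
A.~Panahi, D.~Dubhashi, F.~D. Johansson, and C.~Bhattacharyya, ``Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery,'' in \emph{Proc. ICML}, 2017, pp. 2769--2777.

\bibitem{Sun}
D.~Sun, K.-C. Toh, and Y.~Yuan, ``Convex clustering: Model, theoretical guarantee and efficient algorithm,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{YG}
S.~Yagishita and J.~Gotoh, ``Pursuit of the cluster structure of network lasso: Recovery condition and non-convex extension,'' arXiv:2012.07491, 2020.

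\bibitem{Chiquet}
J.~Chiquet, P.~Gutierrez, and G.~Rigaill, ``Fast tree inference with weighted fusion penalties,'' \emph{J. Comput. Graph. Statist.}, vol.~26, 2017.

\bibitem{JVZ}
T.~Jiang, S.~Vavasis, and C.~W. Zhai, ``Recovery of a mixture of Gaussians by sum-of-norms clustering,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{DM}
A.~Dunlap and J.-C. Mourrat, ``Sum-of-norms clustering does not separate nearby balls,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.

\bibitem{SM}
F.~Shahriari-Mehr, J.~Aliakbari, A.~Graell i Amat, and A.~Panahi, ``When graph structure provably helps classification: Non-asymptotic recovery guarantees,'' arXiv:2508.20231, 2026 version.

\bibitem{MH}
S.~Ma and J.~Huang, ``A concave pairwise fusion approach to subgroup analysis,'' \emph{J. Amer. Statist. Assoc.}, vol.~112, 2017.

\bibitem{Yu}
X.~Yu \emph{et al.}, ``Clustered federated learning based on nonconvex pairwise fusion,'' arXiv:2211.04218, 2022.

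\bibitem{Zykov}
A.~A. Zykov, ``On some properties of linear complexes,'' \emph{Mat. Sbornik}, vol.~24(66), 1949.

\bibitem{Shekhovtsov}
A.~Shekhovtsov, ``Maximum persistency in energy minimization,'' arXiv:1404.3653, 2014.

\end{thebibliography}

\end{document}
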